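# Graph Prediction at the Optimal Rate in a Sparse, Low-Rank and Autoregressive Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider forecasting a sequence of graphs whose linear features are autoregressive. For a graph with $n$ nodes, rank $r$ and $k$ edges, the known oracle inequalities are of order $\min(rn,k)$ up to logarithms, so they benefit from only one prior at a time. We prove an oracle inequality of order $k_r\log(ern/k_r)$, where $k_r$ is the sum of the $r$ largest degrees. The gain can be polynomial in $n$, and no incoherence, signal strength or sparse factorization is assumed. Matching lower bounds give the minimax rate, logarithms included, under any combination of constraints on the rank, the number of edges, the degrees and the number of active nodes. The same rate gives the optimal number of features.

## 1 Introduction

Given the adjacency matrices $A_0,\dots,A_T\in\mathbb R^{n\times n}$ of an evolving weighted graph, we wish to forecast $A_{T+1}$. Purchase networks and social networks are typical examples. They have few edges and are organized around a few communities, which suggests using sparsity and low rank together.

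Richard, Savalle and Vayatis [16] combined the $\ell_1$ and trace norms for this purpose and proved an oracle inequality in Frobenius norm. Richard, Gaïffas and Vayatis [14] weakened its curvature condition to a restricted eigenvalue condition and treated martingale noise. Both results interpolate between a rank term and a sparsity term, and neither is smaller in order than the better of the two. Oymak et al. [13] showed that sums of norms have this limitation in compressed sensing. Faster rates are known under stronger hypotheses: the nonzero entries lie in one small block [7, 18], or the matrix is given with sparse factors [10, 15].

In this work we obtain the optimal rate for sparse low-rank matrices with arbitrary support. Our starting point is that a matrix is determined by a row basis and a column basis, a fact used in [2, 8] to count matrices and zero patterns. We control the noise through dimensions of spaces of polynomials, following [3, 4, 19]. The main new ingredient is a bound on these dimensions that loses no logarithm (Lemma 4).

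We work under the following assumptions, with $(A_t)$ adapted to a filtration $(\mathcal F_t)$.

1. **Autoregressive linear features.** A linear map $\omega(S)=(\langle\Omega_i,S\rangle)_{i\le d}$ is given. The vectors $\omega_t=\omega(A_t)$ satisfy
$$\omega_{t+1}=W_0^\top\omega_t+N_t$$
for an unknown deterministic $W_0\in\mathbb R^{d\times d}$.

2. **Sub-Gaussian innovations.** For all $t$ and all $v\in\mathbb R^d$,
$$\mathbb E\big[e^{\langle v,N_t\rangle}\mid\mathcal F_t\big]\le e^{\sigma^2\|v\|^2/2}.$$

The first assumption is the model of [16], without stationarity. The second holds for the noise of [14], and replaces the hypothesis of [16] that the tuning parameters dominate the noise.

Throughout, $c$ and $C$ are positive numerical constants, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_0$ counts nonzero entries. The *degree* of a row or column is its number of nonzero entries.

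## 2 Formulation of an optimization problem

Let $\mathbf X_{T-1}$ have rows $\omega_0^\top,\dots,\omega_{T-1}^\top$ and let $\mathbf X_T$ have rows $\omega_1^\top,\dots,\omega_T^\top$. As in [16], set
$$\Phi(S,W)=\big(\mathbf X_{T-1}W,\ \omega(S)-W^\top\omega_T\big),\qquad Y=(\mathbf X_T,0).$$
The convex objective studied there is
$$\mathcal L(S,W)=\tfrac1d\|\Phi(S,W)-Y\|^2+\tau\|S\|_*+\gamma\|S\|_1+\kappa\|W\|_1 .$$

Define
$$g(a,P)=a\log(eP/a)\quad\text{for }0<a\le P,$$
with $g(0,P)=0$ and $g(a,P)=P$ for $a\ge P$. This function is nondecreasing in both variables and positively homogeneous. It is concave in $a$, hence subadditive in $a$. For integers $a\le P$ we have $g(a,P)\ge a$ and $\binom Pa\le e^{g(a,P)}$.

It was asked in [16] whether a sparse low-rank matrix is a product $UV^\top$ of two sparse factors. We avoid this question by allowing the inverse of a third sparse matrix between the factors.

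**Definition 1 (Complexity of a matrix).** A *realization* of $S\ne0$ is an identity
$$S=UQ^{-1}V^\top,\qquad U,V\in\mathbb R^{n\times p},\quad Q\in\mathbb R^{p\times p}\text{ invertible}.$$
Its *type* is $(p,s,m)$, where $m=\|U\|_0+\|Q\|_0+\|V\|_0$ and $s$ is the larger of the numbers of nonzero rows of $U$ and of $V$. Its *cost* is
$$\psi(p,s,m)=g\big(m,\,p(p+2s)\big)+g(s,n).$$
The complexity $\Psi(S)$ is the least total cost of writing $S$ as a finite sum of realizations, with $\Psi(0)=0$. We put $\mathcal K_u=\{S:\Psi(S)\le u\}$.

By construction, $\Psi$ is invariant under nonzero scaling and $\Psi(S-S')\le\Psi(S)+\Psi(S')$.

**Lemma 1 (Size of $\Psi$).**

1. Let $S$ have rank $r\ge1$ and at most $s\le n$ nonzero rows and $s$ nonzero columns. Let $k_r$ be the largest number of nonzero entries contained in $r$ rows or in $r$ columns. Then
$$\Psi(S)\le 3g(k_r,rs)+g(s,n)\qquad\text{and}\qquad\Psi(S)\le4k_r\log\frac{ern}{k_r}.$$
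2. If $S=UV^\top$ with $U,V\in\mathbb R^{n\times p}$ and $p\le n$, then $\Psi(S)\le4g(\|U\|_0+\|V\|_0,\,pn)$.
3. If $S$ is invertible, then $\Psi(S)\le4g(\|S^{-1}\|_0,n^2)$.

For the autoregression matrix, fix $\mu>0$ and define the observable quantities
$$\chi=\frac{\mu^2}{dT}\max_{j\le d}\sum_{t<T}(\omega_t)_j^2,\qquad \varphi(W)=g(\|W\|_0,d^2)+\|W\|_0\log(1+\chi).$$
Our objective is a complexity-penalized least squares criterion in the sense of [6]:
$$\mathcal M(S,W)=\frac1d\|\Phi(S,W)-Y\|^2+\frac{\lambda\sigma^2}{d}\big(\Psi(S)+\varphi(W)\big).$$
It requires no knowledge of the rank, sparsity or degrees of the target.

## 3 Oracle inequality

Write $(\delta,\epsilon)=Y-\Phi(A_{T+1},W_0)$. Thus $\delta$ has rows $N_0^\top,\dots,N_{T-1}^\top$ and $\epsilon=-N_T$. We use two measures of error:
$$\mathcal E(S,W)^2=\tfrac1d\|\Phi(S-A_{T+1},W-W_0)\|^2,$$
$$\mathrm{Err}(S,W)=\|S-A_{T+1}\|^2+T\|W-W_0\|^2.$$
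The curvature condition of [16] on a set $\mathcal S\times\mathcal W$ reads
$$\tfrac1d\|\Phi(B,\Gamma)\|^2\ge\mu^{-2}\big(\|B\|^2+T\|\Gamma\|^2\big)\quad\text{for all }B\in\mathcal S-\mathcal S,\ \Gamma\in\mathcal W-\mathcal W.\tag{1}$$

Let $M=\sum_i\epsilon_i\Omega_i$. Proposition 1 of [16] assumes (1) on a convex cone, a lower bound on $\kappa$, and
$$\tau\ge\tfrac{2\alpha}d\|M\|_{op},\qquad\gamma\ge\tfrac{2(1-\alpha)}d\|M\|_\infty\quad\text{for some }\alpha\in(0,1).\tag{2}$$
Its fast-rate bound on $\mathrm{Err}$ for the minimizer of $\mathcal L$ is, up to numerical factors,
$$\mu^4\Big(\tau\sqrt{\operatorname{rank}A_{T+1}}+\gamma\sqrt{\|A_{T+1}\|_0}\Big)^2+\frac{\mu^4\kappa^2\|W_0\|_0}T.\tag{3}$$
(The printed bound has a further factor $1/d$, which is a slip. Take $\omega=\sqrt d\,\mathrm{vec}$, $\mathcal W=\{0\}$, zero past graphs, and $A_{T+1}$ with a single nonzero entry equal to $1$. The error is then $1$, whereas the printed bound with equality in (2) is below $6/d$.)

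Our main result is the following.

**Proposition 1.** *There is a numerical constant $\lambda_0$ with the following property. Fix $\mu>0$, $\lambda\ge\lambda_0$, $x>0$ and arbitrary nonempty sets $\mathcal S,\mathcal W$. With probability at least $1-2e^{-x}$, whenever*

1. *condition (1) holds, and*
2. *$(\widehat S,\widehat W)$ minimizes $\mathcal M$ over $\mathcal S\times\mathcal W$ to within $\sigma^2/d$,*

*we have*
$$\mathcal E(\widehat S,\widehat W)^2\le\inf_{\mathcal S\times\mathcal W}\Big\{\Big(1+\frac{2\lambda_0}\lambda\Big)\mathcal E(S,W)^2+\frac{4\lambda\sigma^2}d\big(\Psi(S)+\varphi(W)+1+x\big)\Big\}.\tag{4}$$
*If moreover $(A_{T+1},W_0)\in\mathcal S\times\mathcal W$, then*
$$\mathrm{Err}(\widehat S,\widehat W)\le\frac{4\lambda\mu^2\sigma^2}d\big(\Psi(A_{T+1})+\varphi(W_0)+1+x\big).\tag{5}$$

To compare (5) with (3), let $A_{T+1}$ have rank $r$ and $k$ edges, let $q=\|W_0\|_0$, and suppose that $\omega/\sqrt d$ is an isometry, so that $\mu\ge1$. The usual calibration of (3) is
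$$\tau\asymp\alpha\sigma\sqrt{\frac nd},\qquad\gamma\asymp(1-\alpha)\sigma\sqrt{\frac{\log n}d},\qquad\kappa\asymp\frac\sigma\mu\sqrt{\frac{\chi T\log d}d}.$$
In units of $\mu^2\sigma^2/d$, the two bounds are then as follows.

| | graph term | autoregression term |
|---|---|---|
| bound (3), best $\alpha$ | $\mu^2\min(rn,\,k\log n)$ | $\chi\,q\log d$ |
| bound (5) | $k_r\log(ern/k_r)$ | $q\log(ed^2/q)+q\log(1+\chi)$ |

Since $k_r\le\min(k,rn)$, the new bound is never larger in order. When the rank and all the degrees are of order $\sqrt n$, the graph term drops from $n^{3/2}$ to $n\log n$.

The graph term of the slow rate in [16] is recovered as well. When $\mathcal S=\mathbb R^{n\times n}$, choose $S$ in (4) by hard thresholding the singular values of $A_{T+1}$ at $\sigma\sqrt{n/d}$, or its entries at $\sigma\sqrt{\log(en)/d}$.

### 3.1 Optimality of the rate

Let $\mathcal G=\mathcal G(r,k,\Delta,s)$ be the set of matrices with rank at most $r$, at most $k$ nonzero entries, all degrees at most $\Delta$, and at most $s$ nonzero rows and $s$ nonzero columns. Put $\bar k=\min(k,r\Delta)$.

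A nonzero row meets every column basis, so a matrix in $\mathcal G$ has at most $\bar k$ nonzero rows. The same holds for columns. Without changing $\mathcal G$, we may therefore assume
$$1\le r,\Delta\le s\le\min(n,\bar k).$$
Lemma 1 gives $\Psi\le3\mathcal R$ on $\mathcal G$, where
$$\mathcal R=\bar k\log\frac{ers}{\bar k}+s\log\frac{en}s .$$
Three special cases are listed below. The last one is the rate of [18].

| constraint in addition to rank $\le r$ | order of $\mathcal R$ |
|---|---|
| at most $k$ edges, with $r\le k\le rn$ | $k\log(ern/k)$ |
| degrees at most $\Delta$ | $r\Delta\log(en/\Delta)$ |
| support in an $s\times s$ block | $rs+s\log(en/s)$ |

**Proposition 2.** *Let $n\ge2$, $d=n^2$, $\omega=\sigma\,\mathrm{vec}$, $\mu^2=2d/\sigma^2$, $1\le q\le d^2$ and $T\ge C(d+g(q,d^2))$. For every estimator $(\widetilde S,\widetilde W)$ based on $A_0,\dots,A_T$, there is a sequence satisfying our assumptions, with $\|W_0\|_0\le q$ and $A_{T+1}\in\mathcal G$, such that the following hold together with probability at least $1/50$:*

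1. *condition (1) holds on the whole space, and $\chi\le3$;*
2. *$\mathrm{Err}(\widetilde S,\widetilde W)\ge c\,\dfrac{\mu^2\sigma^2}d\big(\mathcal R+g(q,d^2)\big)$.*

Thus (5) is optimal up to a numerical factor for all values of $(n,r,k,\Delta,s,q)$. The proof also shows that the graph term is unavoidable for every $\mu$, even when $W_0$ is known and every snapshot lies in $\mathcal G$.

### 3.2 Number of features

On a convex cone containing $\mathcal G$, condition (1) forces $d\ge n^2$. Proposition 1 allows the choices $\mathcal S=\mathcal G$ and $\mathcal S=\mathcal K_u$, which need far fewer features. Consider the property
$$\tfrac12\|B\|\le d^{-1/2}\|\omega(B)\|\le\tfrac32\|B\|.\tag{6}$$

**Proposition 3.**

1. *If the $\Omega_i$ have independent standard Gaussian entries and $d\ge C(1+u+x)$, then (6) holds on $\mathcal K_u-\mathcal K_u$ with probability at least $1-2e^{-x}$. In particular, $d\ge C(\mathcal R+x)$ suffices for $\mathcal G-\mathcal G$.*
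2. *Every linear map satisfying (6) on $\mathcal G-\mathcal G$ has $d\ge c\mathcal R$.*
3. *If a fixed $A\in\mathcal G$ is observed with independent $\mathcal N(0,\sigma^2)$ errors on its entries, the minimax squared Frobenius risk lies between $c\sigma^2\mathcal R$ and $C\sigma^2\mathcal R$.*

To pass from (6) on $\mathcal S-\mathcal S$ to (1), it is enough that on $\mathcal W-\mathcal W$ the time series satisfy
$$\|\mathbf X_{T-1}\Gamma\|^2\ge\max\big(dT\mu_1^{-2}\|\Gamma\|^2,\ \|\Gamma^\top\omega_T\|^2\big).$$
Indeed, $\|\omega(B)\|^2\le2\|\Phi(B,\Gamma)\|^2$ then follows, and (1) holds with $\mu^2=8+\mu_1^2$.

## 4 Algorithms

Minimizing $\mathcal M$ is a combinatorial problem, for which we claim no efficient algorithm. However, when (1) holds on a convex set, as in [16], the convex objective $\mathcal L$ attains the new graph term once the rule (2) is abandoned.

**Proposition 4.** *Let $\mathcal S\times\mathcal W$ be convex and contain $(A_{T+1},W_0)$. With probability at least $1-e^{-x}$, whenever (1) holds and $\kappa\ge\frac2d\|\mathbf X_{T-1}^\top\delta\|_\infty$, every minimizer of $\mathcal L$ over $\mathcal S\times\mathcal W$ satisfies, for all $\tau,\gamma\ge0$,*
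$$\begin{aligned}\mathrm{Err}(\widehat S,\widehat W)\le{}&\frac{C\mu^2\sigma^2}d\big(\Psi(A_{T+1})+1+x\big)+\frac{3\mu^4\kappa^2\|W_0\|_0}T\\&+\mu^4\Big(\tau\sqrt{\operatorname{rank}A_{T+1}}+\gamma\sqrt{\|A_{T+1}\|_0}\Big)^2 .\end{aligned}$$

The last term vanishes for $\tau=\gamma=0$. The explanation is that a sub-Gaussian innovation leading to a graph of low complexity must itself be short.

## 5 A generative model separating the two bounds

The following example shows that the gap between (3) and (5) is a gap between actual errors.

Let $n=b^2+1$ and $T\ge2$. Let $A^\circ$ consist of $b$ diagonal all-ones blocks of size $b\times b$, with zero last row and column. Obtain $A_t$ from $A^\circ$ by filling the last row with fresh independent random signs. Take for $(\Omega_i)$ an orthonormal basis with $\Omega_1=A^\circ/\|A^\circ\|$. Our assumptions hold with $\sigma=1$ and $W_0=\operatorname{diag}(1,0,\dots,0)$.

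On the cone $\mathbb R^{n\times n}\times\mathbb RW_0$,
$$\|\Phi(B,wW_0)\|^2=Tb^3w^2+\|B-wA^\circ\|^2\ge\tfrac12\big(\|B\|^2+Tw^2\big),$$
so (1) holds with $\mu^2=2d$. Lemma 1 and subadditivity give $\Psi(A_{T+1})=O(n\log n)$, and $\varphi(W_0)=O(\log n)$. Hence (5) gives an error $O(n\log n)$.

On the other hand, $\|M\|_{op}=\sqrt n\ge\|A^\circ\|_{op}$ and $\|M\|_\infty=\|A^\circ\|_\infty$. Under (2), every $S$ therefore satisfies
$$\tfrac2d|\langle A^\circ,S\rangle|\le\tau\|S\|_*+\gamma\|S\|_1 .$$
So $S=0$ minimizes $\mathcal L(\cdot,wW_0)$ for each $w\in[0,1]$, and the best $w$ for $S=0$ lies in $[0,1]$. Since $\mathcal L$ is a strictly convex quadratic plus a convex penalty that is separable in $(S,w)$, this pair is its unique minimizer. Every tuning allowed by (2) thus returns $\widehat S=0$, with error at least $b^3\asymp n^{3/2}$.

## 6 Discussion

In a graph of rank $r$, only the edges incident to the $r$ best-connected rows and columns need to be paid for. Three questions are not settled here.

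1. *Computation with few features.* Proposition 3 gives the optimal size of the feature map, which was one aspect of the first question in [16]. With $d\asymp\mathcal R$, our procedure is an exhaustive search.
2. *Factorized penalties.* The penalty $\Psi$ covers both models of [16], sparse low-rank matrices and products of sparse factors. Does an $\ell_1$ penalty on $(U,Q,V)$ retain its rate?
3. *Narrower models.* Our lower bounds use signed weights. The one for $W_0$ uses a well-conditioned design and, like the upper bounds, constrains only the last snapshot. Unweighted graphs may admit smaller rates.

## Appendix: Proofs of the propositions

## A Preliminary Tools

A random vector $\zeta$ is called *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

**Definition 2 (Hilbert series).** Let $K$ be a nonempty subset of a Euclidean space. Let $D_\ell(K)$ be the dimension of the space of restrictions to $K$ of homogeneous polynomials of degree $\ell$. We set
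$$H(K)=\sum_{\ell\ge0}64^{-\ell}D_\ell(K).$$

Passing to a subset or to a linear image cannot increase $D_\ell$, and $D_\ell$ is subadditive over unions. The same is therefore true of $H$. Splitting monomials gives $D_\ell(K\times K')\le\sum_jD_j(K)D_{\ell-j}(K')$, so
$$H(K+K')\le H(K\times K')\le H(K)H(K').$$
A line has $H\le2$, so a subspace of dimension $q$ has $H\le2^q$.

The next lemma is a form of the classical Fekete point argument; see [3, 4, 19].

**Lemma 2 (Noise along a set).** *If $\zeta$ is $\sigma$-sub-Gaussian, then with probability at least $1-e^{-x}$,*
$$|\langle\zeta,v\rangle|\le C\sigma\|v\|\sqrt{1+\log H(K)+x}\qquad\text{for all }v\in K.$$

*Proof.* Assume $K\ne\{0\}$, and let $\bar K$ be the closure of $\{v/\|v\|:v\in K\setminus\{0\}\}$. Put $\ell=\lceil\log H(K)\rceil\ge1$. A homogeneous polynomial vanishing on $K$ vanishes on $\bar K$, so
$$D:=D_\ell(\bar K)\le64^\ell H(K)\le(64e)^\ell .$$
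Take a basis $f_1,\dots,f_D$ of the forms of degree $\ell$ on $\bar K$, and points $v_1,\dots,v_D\in\bar K$ maximizing $|\det(f_i(v_j))|$. The maximum is positive. By Cramer's rule, every such form satisfies $|f(v)|\le\sum_j|f(v_j)|$ on $\bar K$. Taking $f=\langle\zeta,\cdot\rangle^\ell$ gives
$$\sup_{v\in\bar K}|\langle\zeta,v\rangle|\le64e\max_{j\le D}|\langle\zeta,v_j\rangle|.$$
The points $v_j$ are deterministic. By a union bound, the last maximum is at most $\sigma\sqrt{2(\log(2D)+x)}$ with probability at least $1-e^{-x}$. $\square$

Let $\mathsf h_j$ and $\mathsf e_j$ be the complete and elementary symmetric functions, equal to $1$ for $j=0$ and to $0$ for $j<0$. For a partition $\beta$ with $L$ parts, conjugate $\beta'$ and $\beta_1\le s$, the Jacobi–Trudi identities [12, I.(3.4)–(3.5)] give
$$\det(\mathsf h_{\beta_i-i+j})_{i,j\le L}=\det(\mathsf e_{\beta'_i-i+j})_{i,j\le s}.\tag{7}$$
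The next lemma cuts a partition into a few rows and a few columns, as in the hook decompositions of [5].

**Lemma 3 (Products with few factors).** *Let $\ell,s\ge1$ and $a=\lfloor\ell/s\rfloor$. Then $\mathsf h_1^\ell$ is a linear combination of products*
$$\mathsf h_{i_1}\cdots\mathsf h_{i_a}\,\mathsf e_{j_1}\cdots\mathsf e_{j_s}$$
*whose indices are nonnegative and sum to $\ell$.*

*Proof.* Let $\mathcal V$ be the span of these products. We show that $\mathsf h_\nu=\prod_i\mathsf h_{\nu_i}$ lies in $\mathcal V$ for every partition $\nu$ of $\ell$, by downward induction on $\sum_i\nu_i^2$.

This is clear if $\nu$ has at most $a$ parts. Otherwise let $\beta=(\nu_{a+1},\nu_{a+2},\dots)$, so that $\beta_1\le\ell/(a+1)<s$. Multiply (7) by $\mathsf h_{\nu_1}\cdots\mathsf h_{\nu_a}$. The right side belongs to $\mathcal V$.

On the left side, the identity permutation contributes $\mathsf h_\nu$. Any other permutation $\pi$ contributes either zero or $\pm\mathsf h_{\tilde\nu}$, for a partition $\tilde\nu$ of $\ell$ with
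$$\sum_i\tilde\nu_i^2-\sum_i\nu_i^2=2\sum_i\beta_i(\pi(i)-i)+\sum_i(\pi(i)-i)^2>0.$$
The first sum on the right is nonnegative by the rearrangement inequality. These terms lie in $\mathcal V$ by induction, hence so does $\mathsf h_\nu$. $\square$

**Lemma 4 (Polynomials on matrices of low complexity).** *For all $u\ge0$, we have $H(\mathcal K_u)\le2e^{4u}$.*

*Proof. Step 1: one pattern.* Fix a type $(p,s,m)$ and put $P=p(p+2s)$. Fix $m$ of the $P$ positions in a triple $(U,Q,V)\in\mathbb R^{s\times p}\times\mathbb R^{p\times p}\times\mathbb R^{s\times p}$. Let $K$ be the set of $s\times s$ matrices $UQ^{-1}V^\top$ obtained from triples supported on these positions. We claim that
$$D_\ell(K)\le32^\ell\binom{2P}m.\tag{8}$$
This is clear for $\ell=0$, so let $\ell\ge1$ and $a=\lfloor\ell/s\rfloor$.

By polarization, the forms of degree $\ell$ in $S$ are spanned by the functions $(\operatorname{tr}GS)^\ell$ with $G\in\mathbb R^{s\times s}$. Evaluated at the eigenvalues of $GS$,
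$$\mathsf h_i=\operatorname{tr}(\mathrm{Sym}^iG\cdot\mathrm{Sym}^iS),\qquad\mathsf e_j=\operatorname{tr}(\wedge^jG\cdot\wedge^jS).$$
For fixed $G$, the first is linear in the entries of $\mathrm{Sym}^iS$, and the second is linear in the minors of $S$ of order $j$. By Lemma 3, every form of degree $\ell$ is a sum of products $f_1f_2$ with $f_1\in\mathcal P_1$ and $f_2\in\mathcal P_2$, where:

- $\mathcal P_1$ is spanned by the products of one entry from each of $\mathrm{Sym}^{i_1}S,\dots,\mathrm{Sym}^{i_a}S$, with $i_1+\dots+i_a\le\ell$;
- $\mathcal P_2$ is spanned by the products of $s$ minors of $S$ of total order at most $\ell$, order zero being allowed.

The matrix $\mathrm{Sym}^iS$ has $\binom{s+i-1}i^2$ entries. Bounding a sum of squares by the square of the sum, and using $as\le\ell$,
$$\dim\mathcal P_1\le\Bigg(\sum_{i_1+\dots+i_a\le\ell}\ \prod_{t=1}^a\binom{s+i_t-1}{i_t}\Bigg)^2=\binom{as+\ell}\ell^2\le16^\ell .$$

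For $S=UQ^{-1}V^\top$ and $|I|=|J|=j$, the Schur complement formula gives
$$\det S_{IJ}=\frac{(-1)^j}{\det Q}\det\begin{pmatrix}Q&V_J^\top\\U_I&0\end{pmatrix},$$
where $U_I$ and $V_J$ consist of the rows indexed by $I$ and $J$. A minor of any order thus has only one factor $\det Q$ in its denominator.

On $K$, each element of $\mathcal P_2$ is therefore $(\det Q)^{-s}$ times a polynomial of degree at most $ps+\ell\le P+\ell$ in the $m$ free entries. Since $m\le P$,
$$\dim\mathcal P_2|_K\le\binom{P+\ell+m}m=\binom{P+m}m\prod_{i=1}^\ell\frac{P+m+i}{P+i}\le2^\ell\binom{2P}m.$$
Multiplying the two dimensions proves (8). Summing over $\ell$ gives
$$H(K)\le2\binom{2P}m\le2e^{2g(m,P)}.$$

*Step 2: one type.* The matrices having a realization of type $(p,s,m)$ are covered by at most $\binom ns^2\binom Pm$ sets as in Step 1, padded with zeros. Since $g(s,n)\ge1$, their union has
$$H\le2e^{2g(s,n)+3g(m,P)}\le e^{3\psi(p,s,m)}.$$

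*Step 3: sums.* Every type satisfies $p,s\ge1$, $m\ge p+s$ and $\psi\ge m+s$. Hence
$$\sum_{\text{types}}e^{-\psi}\le\sum_{p,s\ge1}\ \sum_{m\ge p+s}e^{-m-s}<\frac12 .$$
The set $\mathcal K_u$ is a union of Minkowski sums, indexed by the finite sequences of types whose costs $\psi_i$ sum to at most $u$. Each such sum has
$$H\le\prod_ie^{3\psi_i}\le e^{4u}\prod_ie^{-\psi_i}.$$
Adding over the sequences of each length $j\ge0$ gives $H(\mathcal K_u)\le e^{4u}\sum_j2^{-j}$. $\square$

**Lemma 5 (An unpredictable graph).** *There is a $1$-sub-Gaussian random matrix $Z\in\mathcal G$, taking finitely many values and distributed as $-Z$, whose norm is a constant $R$ with $R^2\ge c\mathcal R$.*

*Proof.* We use the following scheme. Disjoint sets of positions, called slots, are visited in order. In each slot, one position is drawn uniformly from a subset $J$ of size at least $L>0$, which may depend on the earlier positions. It receives the value $\pm\theta$ with a fresh random sign, where $\theta^2=\log(1+L)$.

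We have $\theta^{2j}\le L\,j!$ for $j\ge1$, and $(2j)!\ge2^j(j!)^2$. For a vector $v$ indexed by the slot, it follows that
$$\frac1{|J|}\sum_{i\in J}\cosh(\theta v_i)\le1+\frac1L\sum_{j\ge1}\frac{\theta^{2j}\|v\|^{2j}}{(2j)!}\le e^{\|v\|^2/2}.$$
By successive conditioning, the resulting matrix is $1$-sub-Gaussian. Its law is symmetric, and its squared norm is $\log(1+L)$ times the number of slots.

*First construction.* Put $b=\lfloor\bar k/r\rfloor\in[1,\Delta]$ and $w=\lfloor s/b\rfloor\ge1$. Take $b$ disjoint groups of $w$ columns. A slot is the intersection of a row $i\le\lceil r/4\rceil$ with a group, and the rows are visited in order. We allow only the columns that contain fewer than $b$ entries so far.

Before row $i$, a group contains $i-1<s/4\le bw/2$ entries. So at least $L=w/2$ of its columns are allowed. The matrix has at most $r$ nonzero rows, $s$ nonzero columns and $\bar k$ nonzero entries, and its degrees are at most $b$. It therefore lies in $\mathcal G$, and
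$$R^2\ge\frac{\bar k}8\log\Big(1+\frac{rs}{4\bar k}\Big)\ge c\,g(\bar k,rs).$$

*Second construction.* Take $s$ disjoint groups of $L=\lfloor n/s\rfloor$ columns. Slot $j$ is the intersection of group $j$ with row $\lceil j/\Delta\rceil\le r$, and all its positions are allowed. The matrix lies in $\mathcal G$, and $R^2=s\log(1+L)\ge c\,g(s,n)$.

We keep the construction with the larger $R$. $\square$

The next change of measure is the one used in [17]. We write $\mathcal I$ for mutual information.

**Lemma 6 (Information bound).** *Let $Z$ be $1$-sub-Gaussian with $\|Z\|=R$, and let $\widehat Z$ be a function of an observation $O$. Then*
$$\mathbb E\|\widehat Z-Z\|^2\ge R^2-2\,\mathcal I(Z;O).$$
*If $\mathcal I(Z;O)\le R^2/4$, then $\|\widehat Z-Z\|\ge R/2$ with probability at least $1/16$.*

*Proof.* Projecting $\widehat Z$ on the ball of radius $R$ cannot increase the error, so assume $\|\widehat Z\|\le R$. Put $f=\langle\widehat Z,Z\rangle-\|\widehat Z\|^2/2$. Under the product of the laws of $Z$ and $O$, the mean of $e^f$ is at most $1$. The Donsker–Varadhan inequality then gives $\mathbb Ef\le\mathcal I(Z;O)$. The first claim follows from $\|\widehat Z-Z\|^2=R^2-2f$. The second follows because the squared error is at most $4R^2$ and has mean at least $R^2/2$. $\square$

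We also use **Gordon's theorem** [9]. Let $G$ be a standard Gaussian matrix with $L$ rows and let $K$ be a subset of the unit sphere. Put $w(K)=\mathbb E\sup_{v\in K}\langle\zeta,v\rangle$, with $\zeta$ standard Gaussian. With probability at least $1-2e^{-x}$,
$$\big|\,\|Gv\|-\sqrt L\,\big|\le w(K)+1+\sqrt{2x}\qquad\text{for all }v\in K.\tag{9}$$

## B Proofs

### B.1 Proof of Lemma 1

For part 1, choose an invertible $r\times r$ submatrix $S_{IJ}$. The columns indexed by $J$ span the column space of $S$, which gives the classical skeleton decomposition
$$S=S_{\cdot J}\,S_{IJ}^{-1}\,S_{I\cdot}.$$
Each of the three matrices has at most $k_r$ nonzero entries. This realization has type $(r,s',m)$ with $r\le s'\le\min(s,k_r)$ and $m\le3k_r$. Its cost is at most
$$g(3k_r,3rs')+g(s',n)=3g(k_r,rs')+g(s',n).$$
Both bounds follow by monotonicity of $g$.

For part 2, put $f=\|U\|_0+\|V\|_0$. Delete the zero columns of $U$ and the matching columns of $V$, and take $Q=I$. Then $m\le2f$ and $s\le f$, so the cost is at most $g(2f,3pn)+g(f,n)\le4g(f,pn)$.

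For part 3, take $U=V=I$ and $Q=S^{-1}$, and use $n\le\|Q\|_0$. $\square$

### B.2 Proof of Proposition 1

Write $\mathbf X=\mathbf X_{T-1}$, $\rho=dT/\mu^2$ and $y=1+x$. Put $\Pi(S,W)=\Psi(S)+\varphi(W)$, an even and subadditive function.

*Step 1: the last innovation.* For an integer $j\ge1$, let
$$K_j=\big\{\omega(B)-\Gamma^\top\omega_T:\ B\in\mathcal K_j,\ g(\|\Gamma\|_0,d^2)\le j\big\}.$$
The admissible matrices $\Gamma$ form a union of at most $e^j$ subspaces of dimension at most $j$. Given $\mathcal F_T$, the set $K_j$ is a fixed linear image of a product set. Lemma 4 therefore yields
$$H(K_j)\le2e^{4j}(2e)^j\le e^{7j}.$$
Apply Lemma 2 conditionally on $\mathcal F_T$ at level $x+j$, and sum the failure probabilities over $j$. Choosing $j=\lfloor\Pi(B,\Gamma)\rfloor+1$, we find that with probability at least $1-e^{-x}$, for all $(B,\Gamma)$,
$$\langle\epsilon,\omega(B)-\Gamma^\top\omega_T\rangle\le C\sigma\|\Phi(B,\Gamma)\|\sqrt{\Pi(B,\Gamma)+y}.\tag{10}$$

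*Step 2: the past innovations.* We use the method of mixtures, as in [1]. Fix a support $J$ of size $q\ge1$, and identify matrices $\Gamma$ supported on $J$ with vectors $v\in\mathbb R^q$. Write
$$\langle\delta,\mathbf X\Gamma\rangle=\langle b_J,v\rangle,\qquad\|\mathbf X\Gamma\|^2=v^\top G_Jv,$$
with $G_J$ symmetric. Successive conditioning gives, for each fixed $v$,
$$\mathbb E\exp\big(\langle b_J,v\rangle/\sigma-v^\top G_Jv/2\big)\le1.$$
Integrating over $v\sim\mathcal N(0,\rho^{-1}I)$,
$$\mathbb E\Big[\det(I+G_J/\rho)^{-1/2}\exp\Big(\frac{b_J^\top(G_J+\rho I)^{-1}b_J}{2\sigma^2}\Big)\Big]\le1.$$
The diagonal entries of $G_J$ are squared column norms of $\mathbf X$. Hadamard's inequality therefore bounds the determinant by $(1+\chi)^q$. By Markov's inequality, except with probability $e^{-x-2g(q,d^2)}$,
$$b_J^\top(G_J+\rho I)^{-1}b_J\le\sigma^2\big(q\log(1+\chi)+4g(q,d^2)+2x\big).$$
Summed over all supports, these probabilities are at most $e^{-x}\sum_{q\ge1}e^{-q}\le e^{-x}$. Outside the union of the exceptional events, Cauchy–Schwarz gives, for all $\Gamma$,
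$$\langle\delta,\mathbf X\Gamma\rangle^2\le4\sigma^2(\varphi(\Gamma)+x)\big(\|\mathbf X\Gamma\|^2+\rho\|\Gamma\|^2\big).\tag{11}$$

*Step 3: comparison.* Work on the event where (10) and (11) hold, and assume (1). For a difference $(B,\Gamma)$ of two feasible points, $\rho\|\Gamma\|^2\le\|\Phi(B,\Gamma)\|^2$. Hence there is a numerical constant $c_1\ge1$ such that, for all such differences,
$$\langle(\delta,\epsilon),\Phi(B,\Gamma)\rangle\le c_1\sigma\|\Phi(B,\Gamma)\|\sqrt{\Pi(B,\Gamma)+y}.\tag{12}$$
This bound is uniform, so it applies to comparison points that depend on the noise, such as $(A_{T+1},W_0)$.

Take a feasible $(S,W)$. Put $z=\sqrt d\,\mathcal E(S,W)/\sigma$ and $\Pi=\Pi(S,W)$. Define $\hat z$ and $\widehat\Pi$ likewise from $(\widehat S,\widehat W)$. Expanding the squares in $\mathcal M$, and using (12) with the subadditivity of $\Pi$,
$$\begin{aligned}\hat z^2+\lambda\widehat\Pi&\le z^2+\lambda\Pi+1+2c_1(\hat z+z)\sqrt{\widehat\Pi+\Pi+y}\\&\le z^2+\lambda\Pi+1+\frac{2c_1^2}\lambda(\hat z^2+z^2)+\lambda(\widehat\Pi+\Pi+y).\end{aligned}$$
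Set $\lambda_0=4c_1^2$ and $\eta=\lambda_0/(2\lambda)\le1/2$. Since $1\le\lambda y$,
$$(1-\eta)\hat z^2\le(1+\eta)z^2+2\lambda(\Pi+y).$$
Therefore $\hat z^2\le(1+4\eta)z^2+4\lambda(\Pi+y)$, which is (4). Taking $(S,W)=(A_{T+1},W_0)$ and applying (1) gives (5). $\square$

### B.3 Proof of Proposition 2

*The model.* Let $I$ consist of the first $\lfloor d/2\rfloor$ coordinates. Put $P=|I||I^c|\ge d^2/5$ and $q'=\min(q,P)$. Run the scheme of Lemma 5 with $q'$ slots of size $L=\lfloor P/q'\rfloor$ inside $I\times I^c$. This gives a $1$-sub-Gaussian $d\times d$ matrix $Z'$ with $\|Z'\|_0\le q$ and constant norm $R'$, where
$$c\,g(q,d^2)\le R'^2\le g(q,d^2).$$
Draw $W_0=Z'/\sqrt{2T}$. Let the following variables be independent of each other and of $W_0$:

- $\omega_0,N_0,\dots,N_{T-2}$, with law $\mathcal N(0,\sigma^2I_d)$;
- $N_{T-1}$, drawn from the same law and then set to zero on $I$;
- $N_T=\sigma\,\mathrm{vec}(Z)$, with $Z$ from Lemma 5.

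Since $\omega$ is invertible, this defines a graph sequence, which satisfies our assumptions for each value of $W_0$. The vector $\omega_T$ vanishes on $I$, so $W_0^\top\omega_T=0$ and $A_{T+1}=Z$.

*The error.* The Kullback–Leibler divergence of the law of $(A_0,\dots,A_T)$ from its law under $W_0=0$ is
$$\sum_{t<T}\frac{\mathbb E\|W_0^\top\omega_t\|^2}{2\sigma^2}=\frac{T\|W_0\|^2}2=\frac{R'^2}4.$$
This bounds the mutual information between $Z'$ and the data. By Lemma 6, $T\|\widetilde W-W_0\|^2\ge R'^2/8$ with probability at least $1/16$.

The matrix $Z$ is symmetric in law and independent of the data and of $W_0$. Also $\max_\pm\|\widetilde S\pm Z\|\ge R$. Conditionally on the data and $W_0$, we thus have $\|\widetilde S-Z\|\ge R$ with probability at least $1/2$. As $\mu^2\sigma^2/d=2$, claim 2 holds with probability at least $1/32$.

*The design.* Let $G$ have rows $\omega_0^\top,N_0^\top,\dots,N_{T-2}^\top$. Then $\mathbf X_{T-1}=G+G'W_0$, where $G'$ is $G$ shifted down by one row, with a zero first row.

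For $C$ large enough, $\|W_0\|_{op}\le0.1$. By (9), with probability at least $0.99$, the singular values of $G$ lie in $[0.9,1.1]\sigma\sqrt T$ and $\|N_{T-1}\|\le0.1\sigma\sqrt T$. On this event the singular values of $\mathbf X_{T-1}$ lie in $[0.79,1.21]\sigma\sqrt T$, and $\|\omega_T\|\le\sigma\sqrt T/4$. Consequently $\chi\le3$, and for all $(B,\Gamma)$,
$$\|\Phi(B,\Gamma)\|^2\ge\|\mathbf X_{T-1}\Gamma\|^2+\frac{\sigma^2}2\|B\|^2-\|\Gamma^\top\omega_T\|^2\ge\frac{\sigma^2}2\big(\|B\|^2+T\|\Gamma\|^2\big).$$
This is claim 1. Both claims hold with probability at least $1/32-1/100>1/50$ on average over $W_0$, hence for some fixed $W_0$. $\square$

For the remark following Proposition 2, take any $\mu$, $\mathcal W=\{0\}$ and $\omega=(\sqrt d/\mu)\,\mathrm{vec}$. Let the $A_t$ be independent copies of $\mu\sigma Z/\sqrt d$. The same symmetry argument gives an error of at least $\mu^2\sigma^2R^2/d$ with probability at least $1/2$.

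### B.4 Proof of Proposition 3

*Part 1.* The set $\mathcal K_u-\mathcal K_u$ lies in the cone $\mathcal K_{2u}$. Integrating the tail bound of Lemma 2 and using Lemma 4, the unit vectors of this cone have $w\le C\sqrt{1+u}$. Now apply (9).

*Part 2.* Take $Z$ from Lemma 5. Since $0\in\mathcal G$, the vector $\omega(Z)/\sqrt d$ lies in the ball of radius $3R/2$. Cover that ball by at most $25^d$ balls of radius $R/8$, and let $O$ be the index of the first one containing $\omega(Z)/\sqrt d$.

By (6), two values of $Z$ with the same index are at distance at most $R/2$. Lemma 6 then gives $R^2/4\ge R^2-2d\log25$, so $d\ge c\mathcal R$.

*Part 3.* Let $\zeta$ be the noise matrix, and let $\widehat A$ be a nearest point to $A+\zeta$ in the closed set $\mathcal G$. Then
$$\|\widehat A-A\|^2\le2\langle\zeta,\widehat A-A\rangle,\qquad\widehat A-A\in\mathcal K_{6\mathcal R}.$$
Lemmas 2 and 4 give the upper bound. For the lower bound, draw $A=\sigma Z/\sqrt2$. The divergence from pure noise is $R^2/4$, so Lemma 6 bounds the risk from below by $\sigma^2R^2/4$. $\square$

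### B.5 Proof of Proposition 4

The sets $K_j'=\omega(\mathcal K_j)+\mathbb R\,W_0^\top\omega_T$ are determined by $\mathcal F_T$ and satisfy $H(K'_j)\le4e^{4j}$. Apply Lemma 2 to $N_T$ conditionally on $\mathcal F_T$, at level $x+j$, for every $j\ge1$.

The vector $N_T$ itself belongs to $K_j'$ for $j=\lfloor\Psi(A_{T+1})\rfloor+1$. Taking $v=N_T$ shows that, with probability at least $1-e^{-x}$,
$$\|\epsilon\|^2\le C\sigma^2\big(\Psi(A_{T+1})+1+x\big).\tag{13}$$

The rest is the first-order argument of [11, 16]. Put $B=\widehat S-A_{T+1}$, $\Gamma=\widehat W-W_0$ and $z=\|\Phi(B,\Gamma)\|/\sqrt d$. Let $r=\operatorname{rank}A_{T+1}$, $k=\|A_{T+1}\|_0$ and $q=\|W_0\|_0$. Optimality over a convex set and the hypothesis on $\kappa$ give
$$\begin{aligned}2z^2\le{}&\frac{2z\|\epsilon\|}{\sqrt d}+\kappa\big(\|\Gamma\|_1+\|W_0\|_1-\|\widehat W\|_1\big)\\&+\tau\big(\|A_{T+1}\|_*-\|\widehat S\|_*\big)+\gamma\big(\|A_{T+1}\|_1-\|\widehat S\|_1\big).\end{aligned}$$
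The three parentheses are at most $2\sqrt q\,\|\Gamma\|$, $\sqrt r\,\|B\|$ and $\sqrt k\,\|B\|$, respectively. By (1), both $\|B\|$ and $\sqrt T\|\Gamma\|$ are at most $\mathrm{Err}(\widehat S,\widehat W)^{1/2}\le\mu z$. Hence
$$\mathrm{Err}(\widehat S,\widehat W)^{1/2}\le\frac{\mu\|\epsilon\|}{\sqrt d}+\frac{\mu^2}2\big(\tau\sqrt r+\gamma\sqrt k\big)+\mu^2\kappa\sqrt{\frac qT}.$$
Squaring and inserting (13) completes the proof. $\square$
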